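# Parallel dynamics of Ising ferromagnets on partially symmetric scale-free random graphs: stationary order at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ising ferromagnets with uniform bonds and parallel dynamics on sparse directed random graphs with in-degree exponent $2<\tau<3$, in which a fixed fraction $\varepsilon>0$ of the links is reciprocated. For the infinite system, started fully magnetized, we prove that order survives at arbitrarily high temperatures. For $\tau\ne5/2$ we obtain the stationary magnetization exactly to leading order in the inverse temperature $\beta$. The hubs that carry the order respond as equilibrium spins at inverse temperature $\beta$ if $\tau<5/2$, but at $\varepsilon\beta$ if $\tau>5/2$. In the scaling limit of a large degree cutoff, the ordering temperature is therefore $\varepsilon$ times its equilibrium value in the first case and $\varepsilon^2$ times this value in the second.

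## 1. Introduction

Spin systems with one-way interactions on sparse graphs serve as models of neural, regulatory and social networks. They violate detailed balance, so their stationary states have to be extracted from the dynamics. For parallel updates, exact equations for single-spin paths were derived on Poissonian graphs in [1]. Mimura and Coolen [2] and Neri and Bollé [3] extended them to arbitrary degree distributions. A rigorous version of the tree recursion is in [4], and a recent continuous-time version in [5].

In the ensemble of [2] each link is reciprocated with probability $\varepsilon$. Long times are accessible at $\varepsilon=0$, where the equations close at a single time [6, 2], and at $\varepsilon=1$, where equilibrium methods apply. In between, each spin interacts with its own past. Stationary states have then been calculated with approximations that truncate this memory [3, 7, 8], also for fat-tailed degrees [9]. A different limit, that of symmetric graphs with diverging mean degree, is treated in [10].

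On scale-free graphs the two extremes differ qualitatively. For degree exponent $2<\tau<3$, the fully asymmetric system is paramagnetic at high temperature, whereas the symmetric one is always ordered [11, 12, 13]. In the symmetric case the magnetization was predicted to scale as $\beta^{1/(3-\tau)}$ [11, 12], in agreement with degree-based mean-field theory [14]. The rigorous study of exponents in [13] leaves this regime aside. The ensemble of [2] raises the question of how much of this order survives when only some links are reciprocated. We know of no exact answer for any $0<\varepsilon<1$.

In this paper we answer the question at high temperature, for uniform ferromagnetic bonds and a fully magnetized initial state. We first state the limiting equation of state, which shows that degree-based mean-field theory fails for $\varepsilon<1$ and $\tau>5/2$. We then calculate the flip probabilities of a hub, bound the memory of its neighbours, and close the equations. The longer calculations are in the appendices.

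The exponent $5/2$ is known to separate regimes in majority dynamics [15] and in epidemic models [16, 17], and hubs that sustain their own state are central to the theory of the contact process [18]. Here the power of $\beta$ is given by the same formula on both sides of $5/2$, and it is the dependence on $\varepsilon$ that changes. Our tools are monotone couplings and Dobrushin-type influence bounds [19], Hoeffding's inequality, and Lindeberg's replacement method.

## 2. Model definitions

Let $c_{ij}=1$ if spin $j$ acts on spin $i$, and $c_{ij}=0$ otherwise. The in-degrees have distribution $p(k)$ with mean $c$, and all bonds equal $J/c>0$. All spins are updated simultaneously, with
$$
\mathbb P\big(\sigma_i(t+1)=1\mid\sigma(t)\big)=f\Big(b\sum_jc_{ij}\sigma_j(t)\Big),\qquad f(h)=\frac{e^h}{2\cosh h},\qquad b=\frac{\beta J}{c}.
$$
Initially all spins equal $+1$. With fields measured in units of the temperature, the infinite-size equations of [2] are
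$$
P(\boldsymbol\sigma|\boldsymbol\theta)=\sum_kp(k)\sum_{\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_k}\prod_{j=1}^k\big[\varepsilon Q(\boldsymbol\sigma_j|b\boldsymbol\sigma)+(1-\varepsilon)P(\boldsymbol\sigma_j|\mathbf 0)\big]\,\delta_{\sigma(0),1}\prod_tf\Big(\sigma(t+1)\Big[\theta(t)+b\sum_j\sigma_j(t)\Big]\Big),\tag{1}
$$
and the same equation for $Q$, with $p(k)$ replaced by $q(k)=(k+1)p(k+1)/c$. We take these equations as our model, so the size is sent to infinity before the time.

They describe the dynamics on the following random tree. The root has $k\sim p$ children. Each child $j$ independently receives a mark $\varepsilon_j\in\{0,1\}$ of mean $\varepsilon$. It has $k_j\sim q$ children if $\varepsilon_j=1$ and $k_j\sim p$ children otherwise, and so on. Every child acts on its parent, and the parent acts on $j$ if $\varepsilon_j=1$. Fixing the path of the root and summing over the separate branches gives (1). The degree $k_j$ of a child has the law
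$$\pi=\varepsilon q+(1-\varepsilon)p.$$
We write $\mathbb P,\mathbb E$ for the thermal noise on a fixed tree, and an overline for averages over the tree.

The dynamics is monotone, so the averaged root magnetization, given root degree $k$, decreases in time to a limit $m_k\ge0$. The stationary magnetization is $m=\sum_kp(k)m_k$.

We fix $\varepsilon\in(0,1]$ and a distribution $p_\infty$ of mean $c_\infty$ such that
$$p_\infty(k)\sim Ac_\infty k^{-\tau}\quad(k\to\infty),\qquad A>0,\quad 2<\tau<3.$$
We let $p$ be $p_\infty$ conditioned on $k\le K$, where $K=\infty$ is allowed. We study the limit
$$
b\to0,\qquad L=b^{-1/(3-\tau)},\qquad K/L\to\kappa\in(0,\infty].\tag{2}
$$
Note that $bL=L^{\tau-2}\to\infty$ and $b^2L=L^{2\tau-5}$.

## 3. Stationary order at high temperature

### 3.1. The equation of state

For a standard Gaussian $Z$ and $v\ge0$, define
$$
w_v(y)=\mathbb Ef(y+\sqrt vZ),\qquad \mathcal M_v(h)=\frac{w_v(h-\varepsilon v)-w_v(-h-\varepsilon v)}{w_v(h-\varepsilon v)+w_v(-h-\varepsilon v)}.
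$$
The function $\ln w_v$ is increasing and 2-Lipschitz. Hence $\mathcal M_v$ is odd and increasing, with $|\mathcal M_v(h)|\le\min(1,2|h|)$. Shifting the Gaussian gives
$$
w_v(h-\varepsilon v)=\frac{e^{\varepsilon h-\varepsilon^2v/2}}{\sqrt{2\pi v}}\int f(y)e^{-\varepsilon y}e^{-(y-h)^2/2v}\,dy .
$$
Since $f(y)e^{-\varepsilon y}$ is integrable, $\mathcal M_v(h)\to\tanh(\varepsilon h)$ as $v\to\infty$. Also $\mathcal M_v(h)\to\tanh h$ as $v\to0$. Both limits are locally uniform in $h$. Thus $\mathcal M_{b^2Lx}(xu)$ converges in the limit (2) to
$$
\Phi(x,u)=\begin{cases}\tanh(xu),&\tau<5/2,\\ \mathcal M_x(xu),&\tau=5/2,\\ \tanh(\varepsilon xu),&\tau>5/2.\end{cases}
$$
We put
$$
F(u)=\varepsilon A\int_0^\kappa x^{1-\tau}\Phi(x,u)\,dx.\tag{3}
$$
This function is continuous and increasing, and $F(u)\le Cu^{\tau-2}$ for $u\ge0$. We may therefore define
$$u_-=\sup\big(\{0\}\cup\{u>0:F(u)>u\}\big),\qquad u_+=\max\{u\ge0:F(u)\ge u\}.$$

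**Theorem.** *In the limit (2), all limit points of $Lm/c$ lie in $[u_-,u_+]$. If $k/L\to x\in(0,\infty)$, all limit points of $m_k$ lie in $[\Phi(x,u_-),\Phi(x,u_+)]$.*

*For $\tau\neq5/2$, both $u_-$ and $u_+$ equal the largest solution $u_*$ of $u=F(u)$, so that*
$$Lm/c\to u_*,\qquad m_k\to\Phi(x,u_*).$$
*For $\tau=5/2$ and given $\varepsilon,\kappa$, the same holds for all but countably many $A$.*

Write $\lambda=1$ for $\tau<5/2$ and $\lambda=\varepsilon$ for $\tau>5/2$.

**Corollary 1.** *Let $K=\infty$. Then $m>0$ for all sufficiently small $b$. For $\tau\ne5/2$,*
$$
m\sim c\,\Big[\varepsilon\lambda^{\tau-2}Ab\int_0^\infty x^{1-\tau}\tanh x\,dx\Big]^{1/(3-\tau)}\qquad(b\to0).
$$
*In particular, the ratio of $m$ to its value at $\varepsilon=1$ tends to $\varepsilon^{1/(3-\tau)}$ for $\tau<5/2$, and to $\varepsilon^{(\tau-1)/(3-\tau)}$ for $\tau>5/2$.*

The limiting ratio jumps from $\varepsilon^2$ to $\varepsilon^3$ as $\tau$ crosses $5/2$.

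For finite $K$, let $B=\sum_kkq(k)$. The equilibrium transition occurs at $B\tanh b=1$ [11, 13].

**Corollary 2.** *Let $\tau\neq5/2$, and let $K\to\infty$ with $bB\to g\in(0,\infty)$. Then $Km$ converges, and its limit is positive if and only if*
$$g>1/\varepsilon\quad(\tau<5/2),\qquad\qquad g>1/\varepsilon^2\quad(\tau>5/2).$$
*If $\tau<5/2$ and $g<1/\varepsilon$, then $m=0$ exactly for large $K$.*

For $\tau>5/2$ and $g<1/\varepsilon^2$ we prove $m=o(1/K)$, and do not claim that $m$ vanishes exactly.

### 3.2. Physical interpretation

The following picture motivates the proof but is not used in it. Consider a site of large degree $k$ in state $a=\pm1$, and put $v=b^2k$. It polarizes each of its $\varepsilon k$ reciprocal neighbours by about $ba$. Two steps later it feels the field $h+a\varepsilon v+\sqrt vZ$, where $h$ comes from other hubs. The resulting two-state chain has magnetization $\mathcal M_v(h)$.

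All links contribute to the noise, but only reciprocal links contribute to the self-interaction, as in partially symmetric mean-field models [20]. For large $v$, the ratio of the two sets an effective temperature $1/(\varepsilon\beta)$, in the spirit of [21]. The order is carried by degrees of order $L$, and for these $v$ is large precisely when $\tau>5/2$. The other factor $\varepsilon$ in (3) arises because only reciprocal links lead preferentially to hubs.

The difficulty is that the neighbours of a hub include hubs of all smaller sizes, with exponentially long memories. We have to show that they do not alter this picture.

## 4. Dynamics of a single hub

From now on $b$ is sufficiently small. Constants $C$ depend only on $\varepsilon$ and $p_\infty$ unless indicated. Errors $o(1)$ are uniform in times, degrees, inputs and the trees under consideration, at fixed values of the parameters $D$ and $\delta$ introduced below. We repeatedly use
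$$
\sum_{k>n}\pi(k)\le Cn^{2-\tau},\qquad\sum_{k\le n}(k+1)\pi(k)\le Cn^{3-\tau}\qquad(n\ge1).\tag{4}
$$

### 4.1. Branches and pairs

The *branch* of $i$ consists of $i$ and its descendants. Sums over $j$ run over the children of $i$. We drive the branch by an *input* $\xi(t)\in[-1,1]$, so that the field on $i$ is $h_i(t)+b\varepsilon_i\xi(t)$, with $h_i=b\sum_j\sigma_j$. All processes use the same noise: a spin becomes $+1$ when an independent uniform variable is below $f$ of its field.

A *pair* consists of two processes $\sigma\ge\sigma'$ on a branch, with ordered initial states and ordered inputs $\xi\ge\xi'$. The inputs at time $t$ may depend on $\sigma_i(s),\sigma_i'(s)$ for $s<t$. They may also depend on external data, including the initial states, that are independent of the noise in the branch. A single process is a pair with identical members. We put
$$\rho_i(t)=\mathbb P(\sigma_i(t)\ne\sigma_i'(t)),\qquad\rho_{\rm in}(t)=\mathbb P(\xi(t)\ne\xi'(t)).$$
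The $\sigma$-field $\mathcal F_s$ contains the external data and the noise up to time $s$.

A pair restricts to a pair on the branch of each child, with inputs $\sigma_i,\sigma_i'$ and with all other noise regarded as external. Since $f'\le1/2$,
$$
\rho_i(t+1)\le b\rho_{\rm in}(t)+b\sum_j\rho_j(t).\tag{5}
$$

We write $\zeta_j(s)$ for the configuration of branch $j$, and
$$\phi_j(s)=\tanh h_j(s),\qquad X(s)=b\sum_j\phi_j(s),\qquad\ell_j=\min(1,bk_j)\ge|\phi_j(s)|.$$
Two signs as a superscript specify a uniform initial state and a constant input for the branches $j$. For example, $\zeta_j^{+-}$ starts from all $+1$ and has input $-1$. These processes are independent for different $j$. Every process lies between $\zeta_j^{--}$ and $\zeta_j^{++}$, and every process started from all $+1$ lies above $\zeta_j^{+-}$. Both $\zeta_j^{+\pm}(s)$ are stochastically decreasing in $s$.

### 4.2. Flip probabilities

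Let $\gamma=(\tau-2)/10$. For a site $i$ with $k$ children, put
$$v=b^2k,\qquad T=T_k=2\big\lceil\exp\big(\tfrac14\varepsilon^2\max(b^2k,k^{\gamma/3})\big)\big\rceil .$$
We call $i$ a *hub* if $k\ge1/b$. In that case $T$ exceeds any fixed power of $L$. A hub is *moderate* if $v\le b^{-\gamma}$, and *large* otherwise. For large hubs the maximum in $T$ equals $v$. A hub is *regular* if
$$\sum_j\ell_j\le kb^{4\gamma},\qquad\Big|\sum_j\varepsilon_j-\varepsilon k\Big|\le kb^{4\gamma}.$$

Let $\mu_j^a(\zeta)$ be the mean of $\sigma_j(T+1)$ when branch $j$ starts from $\zeta$ and has constant input $a=\pm1$. Writing $\pm$ for the uniform configurations, define
$$\mu_j^0=\tfrac12[\mu_j^+(+)+\mu_j^+(-)],\qquad g_j^a(\zeta)=\mu_j^a(\zeta)-a\mu_j^0.$$
Then $g_j^a$ is increasing, $|g_j^a|\le1$, and $g_j^-(\zeta)=-g_j^+(-\zeta)$. A regular hub is *$D$-quiet* if
$$
\mathbb EX^{++}(T)\le D+vb^{3\gamma},\qquad b\sum_j\max_\zeta|g_j^+(\zeta)|\le D.\tag{6}
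$$
These conditions limit what the children remember after time $T$. Finally, $i$ *flips* at time $t$ if $\sigma_i(t)\ne\sigma_i(t-2)$.

**Lemma 1.**

*(a) Given its degree, a hub is regular with probability at least $1-3\exp(-b^{-1/5}/2)$.*

*(b) For a regular hub, with $a=\sigma_i(s)$,*
$$
\mathbb P(i\text{ flips at }s+2\mid\mathcal F_s)=w_v(-\varepsilon v-aX(s))\,e^{O(b+vb^{4\gamma})}.\tag{7}
$$

*(c) For a $D$-quiet hub, put $z=D+1+vb^\gamma$ and $\Gamma(s)=\{X^{--}(s)\ge-z,\ X^{++}(s)\le z\}$. For $s\ge T$,*
$$
\mathbb P(\Gamma(s)^c)\le2\exp\big(-\tfrac12b^{-3\gamma}-\tfrac18vb^{-2\gamma}\big).\tag{8}
$$

For large hubs, (7) is not precise enough, and we use a *held update*. Given the process up to time $s-T$, give every child the constant input $a=\sigma_i(s-T)$ during $[s-T,s]$. Call the resulting spins $\hat\sigma_j(s+1)$. Let $\hat\xi(s+1)$ be the value the input would take if $i$ did not flip during $(s-T,s]$ in either member of the pair. Updating $i$ from these values, with the actual noise, defines $\hat\sigma_i(s+2)$. A *held flip* is the event $\hat\sigma_i(s+2)=-a$.

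**Lemma 2.** *For a large $D$-quiet hub there is a number $r=T^{-2+o(1)}$ such that the following hold for $s\ge3T$.*

*(a) With $a=\sigma_i(s-T)$,*
$$
\mathbb P(\text{held flip at }s+2\mid\mathcal F_{s-T})=r\exp\Big(-a\varepsilon b\sum_jg_j^a(\zeta_j(s-T))+o(1)\Big).\tag{9}
$$

*(b) Let $N(s)$ be the event that $i$ flips during $(s-T,s]$ in either member of the pair. Outside $N(s)$, the held and actual updates coincide. Moreover $\mathbb P(N(s))\le L^{-2}$, and*
$$
\mathbb P\big(N(s)\cap\{\text{an actual or held flip at }s+2\text{ in either member}\}\big)\le rL^{-2}.\tag{10}
$$

Both lemmas are proved in Appendix A. We will not need the precise value of $r$, because it is the same for the two directions of a flip.

## 5. Loss of memory in the branches

Fix a large constant $\Lambda$ and then a small constant $\delta_0$. They are chosen in Appendices B and C, respectively. On a finite tree we define functions $d_i(t)$, $t>0$, from the leaves upwards.

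A site is *good* if it is not a hub, or if it is a regular hub with $k_i\le\delta_0L$ and $b\sum_jd_j(T_{k_i})\le1$. For good sites we put
$$
d_i(t)=\min\{1,\Lambda\omega_i(t)\},\qquad\omega_i(t)=\frac{T_{k_i}^3}{t}+L^{-2}+b\sum_jd_j(t).\tag{11}
$$
For all other sites $d_i\equiv1$. We set $d_i(0)=1$. By induction, $d_i(t)$ is non-increasing and $t\,d_i(t)$ is non-decreasing. The same holds for $\omega_i$.

On an infinite tree, we remove all sites below depth $n$ and let $n\to\infty$. Leaves have the smallest possible values of $d$ and $\ell$, and increasing these values can only destroy goodness. Hence $d_i$ increases with $n$, and we denote its limit again by $d_i$.

**Proposition 1.** *For every pair on the branch of $i$, and all integers $t\ge1$ and $n\ge2$,*
$$
\rho_i(t)\le d_i(t)+\Lambda b\min\{d_i(n),\ell_i\}+\Lambda b\max_{t-n<s<t}\rho_{\rm in}(s),\tag{12}
$$
*where $\rho_{\rm in}(s)=0$ for $s<0$.*

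**Proposition 2.** *For a child $j$ with degree law $\pi$, and for $k\ge1/b$,*
$$
\overline{d_j(T_k)}\le C\min(k,L)^{2-\tau}.\tag{13}
$$
*For every $k$, conditionally on $k_i=k$,*
$$
\overline{d_i(\infty)}\le C(k+1)/L.\tag{14}
$$

The proofs are in Appendices B and C. We record one consequence of (12):
$$
\textit{a regular hub whose children satisfy (12) and }\ b\sum_jd_j(T)\le D\ \textit{ is }2D\textit{-quiet.}\tag{15}
$$
Indeed, by symmetry $\mathbb E\phi_j^{++}(T)$ equals $\rho_j(T+1)$ for the pair with extreme initial states and extreme inputs, when both inputs at time $T$ are replaced by $0$. By (12) with $n=2$, it is at most $d_j(T)+\Lambda b\ell_j$. This gives the first condition in (6). The pair with extreme initial states and equal inputs gives $|g_j^a|\le2d_j(T)$, and hence the second.

## 6. Closure of the stationary equations

### 6.1. The magnetization of a hub

Fix a small $\delta>0$ and put $I=[\delta L,L/\delta]$. Let $m_k^\pm(t)$ be the averaged magnetization of a root of degree $k$, when the tree starts from all $+1$ and the root feels an extra field $\pm b$. These quantities bound the averaged magnetization of a child of degree $k$ under any input. Define
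$$U^\pm(t)=bL\sum_{k\in I}\pi(k)m_k^\pm(t),\qquad\iota=C_*(\delta^{3-\tau}+\delta^{\tau-2}),$$
where $C_*$ is a sufficiently large constant. By (4), $|U^\pm|\le C(\delta)$.

**Proposition 3.** *Uniformly in $k=xL\in I$ and $t\ge1$,*
$$
m_k^-(t+1)\ge\mathcal M_v\big(x[U^-(t)-\iota]\big)-o(1),\qquad m_k^+(\infty)\le\mathcal M_v\big(x[U^+(\infty)+\iota]\big)+o(1).
$$

*Proof.* By (13), $b\sum_jd_j(T)$ has average at most $C(\delta)$ and variance at most $bC(\delta)$. By Lemma 1(a) and (15), the root is therefore $D$-quiet with probability $1-o(1)$, for some $D=D(\delta)$.

*The field produced by the children.* Define
$$
y_j^\pm(s)=\begin{cases}\mathbb E\phi_j^{+\pm}(s)&\text{for a moderate root},\\[2pt] \frac12\sum_a\mathbb E\mu_j^a(\zeta_j^{+\pm}(s-T))&\text{for a large root and }s\ge T,\end{cases}
$$
and $h^\pm(s)=b\sum_jy_j^\pm(s)$. These are non-increasing in $s$. We estimate $\overline{h^\pm(s)}$ according to the degree of the child.

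If $k_j\in I$, the conditional average of $y_j^-(s)$ is at least $m_{k_j}^-(s+1)$, and that of $y_j^+(s)$ is at most $m_{k_j}^+(s+1)$. Children with $k_j>L/\delta$ contribute at most $Cx\delta^{\tau-2}$ in absolute value, by (4).

For $k_j<\delta L$ we use spin reversal. Replacing $\zeta_j^{++}$ by $\zeta_j^{--}$ in the definition changes the sign of $y_j^+$. Hence
$$y_j^-(s)\ge y_j^-(\infty)\ge-y_j^+(\infty).$$
Reversal also shows that $y_j^+(s)=\rho_j(s+1)$ for a pair with extreme initial states. Its inputs agree at the last step if the root is moderate, and at the last $T+1$ steps if it is large. By (12), $y_j^+(\infty)$ is at most $d_j(\infty)+\Lambda b\ell_j$ in the first case, and $d_j(\infty)+\Lambda bd_j(T)$ in the second.

By (4) and (14), the terms $d_j(\infty)$ contribute at most $Cx\delta^{3-\tau}$. The other terms contribute at most $\Lambda v\overline{\ell_j}\le Cb^{9\gamma}$ and $\Lambda v\overline{d_j(T)}\le C(\delta)b$, respectively.

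In the two cases $|y_j^\pm|\le\ell_j$ and $|y_j^\pm|\le2d_j(T)$. The same bounds therefore show that the variance of $h^\pm(s)$ over the tree is $o(1)$. For each fixed $t$, Chebyshev's inequality at time $t-1$ and monotonicity in $s$ give, with probability $1-o(1)$,
$$
h^-(s)\ge h:=x[U^-(t)-\iota]\qquad\text{for all }s\le t-1\text{ at which }h^-\text{ is defined}.\tag{16}
$$
Likewise, with probability $1-o(1)$, $h^+(s)\le x[U^+(\infty)+\iota]$ for all sufficiently large $s$.

*The balance of flips.* Fix a tree with a $D$-quiet root on which (16) holds, and put $\mathsf P(s)=\mathbb P(\sigma_i(s)=1)$. Let $R(y)=w_v(y-\varepsilon v)$ for a moderate root and $R(y)=re^{\varepsilon y}$ for a large one. In both cases write $r=R(0)$. We claim that
$$
\mathsf P(s+2)-\mathsf P(s)\ge\nu_s\big[(1-\mathsf P(s))R(h)-\mathsf P(s)R(-h)\big]-o(r),\qquad e^{-D}\le\nu_s\le e^D.\tag{17}
$$
Here $s\le t-1$, and for a large root also $s\ge3T$.

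For a moderate root, $X(s)\ge X^{+-}(s)$. By Hoeffding's inequality the latter is at least $h-b^{\gamma/2}$, except with probability $\exp(-b^{-2\gamma}/2)$. This is $o(r)$, since $r\ge\frac12e^{-2v}$. Now (7) gives (17) with $\nu_s=1$.

For a large root, Lemma 2(b) lets us replace actual flips by held flips at a cost $o(r)$. It also gives $\mathsf P(s-T)=\mathsf P(s)+o(1)$. The sum $b\sum_jg_j^a$ in (9) is at least $b\sum_jg_j^a(\zeta_j^{+-}(s-T))$. The latter has independent terms, modulus at most $D$, and variance at most $bD$. Call its mean $A_a$. Then
$$\mathsf P(s+2)-\mathsf P(s)\ge r(1-\mathsf P(s))e^{\varepsilon A_-}-r\mathsf P(s)e^{-\varepsilon A_+}-o(r).$$
Since $(A_++A_-)/2=h^-(s)\ge h$, this gives (17) with $\nu_s=e^{\varepsilon(A_--A_+)/2}$.

Put $\mathsf P_*=R(h)/[R(h)+R(-h)]$ and $\alpha_s=\nu_s[R(h)+R(-h)]$. Then $r/C(\delta)\le\alpha_s\le1$; for a moderate root the upper bound follows from $w_v(h)+w_v(-h)=1$. Inequality (17) becomes
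$$
\mathsf P(s+2)-\mathsf P_*\ge(1-\alpha_s)(\mathsf P(s)-\mathsf P_*)-o(\alpha_s).\tag{18}
$$
Thus the bound $\mathsf P(s)\ge\mathsf P_*-o(1)$ propagates without accumulation of errors. In both cases $2\mathsf P_*-1=\mathcal M_v(h)+o(1)$.

*Early times.* We have $\mathsf P(0)=1$ and $\mathsf P(1)\ge f(bk-b)=1-o(1)$. This starts the induction for a moderate root.

For a large root, stochastic monotonicity of $X^{+-}$ gives
$$\mathbb P(X(s)<-z)\le\mathbb P\big(\Gamma(\max(s,T))^c\big).$$
When $X(s)\ge-z$, a downward flip has conditional probability at most $T^{-2+o(1)}$, by (7) and (A.2). A union bound gives $\mathsf P(s)=1-o(1)$ for $s\le3T+1$, which starts the induction in this case too. Averaging over the tree proves the first assertion.

For the second, take $h=x[U^+(\infty)+\iota]$ and compare with $\zeta_j^{++}$. The same steps give the reverse of (18), with error $+o(\alpha_s)$, for all sufficiently large $s$. Hence $\limsup_s\mathsf P(s)\le\mathsf P_*+o(1)$. ∎

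### 6.2. Proof of the theorem

Let $F_\delta$ be (3) with the integral restricted to $[\delta,\min(\kappa,1/\delta)]$. As $\delta\to0$, $F_\delta\to F$ locally uniformly. We have $\pi(k)\sim\varepsilon Ak^{1-\tau}$ for $k\in I$ with $k<K$. Summing Proposition 3 over $k$ therefore gives
$$
U^-(t+1)\ge F_\delta(U^-(t)-\iota)-o(1),\qquad U^+(\infty)\le F_\delta(U^+(\infty)+\iota)+o(1).\tag{19}
$$
Every limit point $U$ of $U^+(\infty)$ satisfies $0\le U\le F(U+\iota)$. Since $F$ is continuous and sublinear,
$$
\limsup_{\delta\to0}\,\limsup_{b\to0}U^+(\infty)\le u_+.\tag{20}
$$

Next take $u>0$ with $F(u)>u$, and $\delta$ so small that $F_\delta(u-\iota)>u$. Since $m_k^-(1)=1-o(1)$ on $I$ and $\Phi\le1$, we have $U^-(1)\ge u$ for small $b$. By (19) and induction, $U^-(t)\ge u$ for all $t\ge1$. If $u_->0$, it follows that
$$
\liminf_{\delta\to0}\,\liminf_{b\to0}U^-(\infty)\ge u_-.\tag{21}
$$
The assertion about $m_k$ follows from (20), (21), Proposition 3 and $m_k^-(\infty)\le m_k\le m_k^+(\infty)$. If $u_-=0$, we use $m_k\ge0$ for the lower bound.

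Now fix the root degree $k$, and consider the pair started from all $+1$ and all $-1$. By symmetry, the disagreement probability at any site equals its magnetization in the upper process. Since $f'(h)=\frac12+O(h^2)$,
$$Lm_k=(1+o(1))\,k\,bL\,\overline{\rho_j(\infty)}.$$
Children with $k_j\in I$ contribute between $U^-(\infty)$ and $U^+(\infty)$ to $bL\overline{\rho_j(\infty)}$. All contributions are non-negative. Those with $k_j>L/\delta$ total at most $C\delta^{\tau-2}$.

For the remaining children, let $t\to\infty$ and then $n\to\infty$ in (12). This gives
$$\rho_j(\infty)\le2d_j(\infty)+\Lambda b\rho_i(\infty),\qquad\rho_i(\infty)\le2d_i(\infty).$$
By (4) and (14), they contribute at most $C\delta^{3-\tau}+o(1)$. Thus all limit points of $Lm_k$ lie in $[ku_-,ku_+]$. The last display and (14) also give $Lm_k\le C(k+1)$ for every $k$. We may therefore sum against $p(k)\le Cp_\infty(k)$, which proves the assertion about $m$.

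For $\tau\ne5/2$, $F(u)/u$ is strictly decreasing on $(0,\infty)$, so $u_-=u_+=u_*$. For $\tau=5/2$, note that $F$ is proportional to $A$. Hence $u_+(A)\le u_-(A')$ whenever $A<A'$. The intervals $(u_-(A),u_+(A))$ are disjoint, so only countably many are non-empty. ∎

### 6.3. Proof of the corollaries

For $\kappa=\infty$ and $\tau\ne5/2$, rescaling $x$ gives
$$F(u)=\varepsilon A(\lambda u)^{\tau-2}\int_0^\infty x^{1-\tau}\tanh x\,dx.$$
Solving $u=F(u)$ yields the formula in Corollary 1. For $\tau=5/2$, the same rescaling and Fatou's lemma give $\liminf_{u\downarrow0}F(u)/\sqrt u>0$. Hence $u_->0$ in that case also.

In Corollary 2, $g=A\kappa^{3-\tau}/(3-\tau)$, and so $F'(0)=\varepsilon\lambda g$. Thus $Km\to\kappa c_\infty u_*$, and this is positive exactly when $\varepsilon\lambda g>1$.

Finally let $\tau<5/2$, so that $b^2K\to0$. For the extreme pair at $t=\infty$, induction in (5) gives $\rho_i\le a_i^{(n)}+2b\rho_{\rm in}$, where
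$$a_i^{(0)}=1,\qquad a_i^{(n+1)}=\frac{b}{1-2b^2K}\sum_ja_j^{(n)}.$$
For a child, $\overline{a_j^{(n)}}=(\varepsilon g+o(1))^n$. If $\varepsilon g<1$, letting $n\to\infty$ gives $m=0$. ∎

## 7. Discussion

We have obtained the leading high-temperature behaviour of the stationary magnetization for the equations of [2], for uniform ferromagnetic bonds, $2<\tau<3$ with $\tau\ne5/2$, and every $\varepsilon>0$. At $\tau=5/2$ the function $\mathcal M_v$ interpolates between the two regimes.

Degree-based mean-field theory replaces each local field by its average, which amounts to $\Phi=\tanh(xu)$. This is asymptotically correct for $\tau<5/2$, where noise and self-interaction are both negligible at the relevant hubs. It is also correct at $\varepsilon=1$, where their effects cancel. For $\tau>5/2$ and $\varepsilon<1$ they do not cancel, and it overestimates the ordering temperature by a factor $1/\varepsilon$ in the scaling limit.

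Several questions remain open. Our memory bound gives up on rare atypical neighbourhoods, so it cannot decide whether $m$ is exactly zero on the disordered side of Corollary 2 when $\tau>5/2$. At $\tau=3$ many degree scales contribute equally, and a sharper version of Proposition 3 would be needed. For bonds of both signs, the monotone iteration (19) would have to be replaced.

## Appendix A. Calculation of the flip probabilities

Let $y_1,\dots,y_k$ be independent signs with means $\mu_j$. For every real $y$,
$$
\mathbb Ef\Big(y+b\sum_jy_j\Big)=w_v\Big(y+b\sum_j\mu_j\Big)\exp O\Big(b^2\sum_j\mu_j^2+b^3k\Big).\tag{A.1}
$$
To prove this, note that $|f''|,|f'''|\le Cf$ and $f(x+x')\le e^{2|x'|}f(x)$. Taylor expansion then gives, uniformly in $x$,
$$\frac{\mathbb Ef(x+b(y_j-\mu_j))}{\mathbb Ef(x+bZ)}=1+O(b^2\mu_j^2+b^3).$$
Replacing the variables one at a time proves (A.1).

We also have
$$
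\frac{e^{-y^2/2v}}{C(1+\sqrt v)}\le w_v(-y)\le e^{-y^2/2v}\qquad(0\le y\le2v).\tag{A.2}
$$
The upper bound follows from $f(x)\le e^{xy/v}$. The lower bound follows from $f\ge\frac12$ on $[0,\infty)$ and the Gaussian tail estimate.

*Proof of Lemma 1.* By (4), $\overline{\ell_j}\le Cb^{10\gamma}$. Hoeffding's inequality bounds the probability of irregularity by $3\exp(-kb^{8\gamma}/2)$. This proves (a), also for truncated trees.

Given $\mathcal F_s$, the spins $\sigma_j(s+1)$ are independent, with means
$$
\tanh(h_j(s)+b\varepsilon_ja)=\phi_j(s)+b\varepsilon_ja+O(b(\ell_j+b)).\tag{A.3}
$$
These have modulus at most $\ell_j+b$. Insert them in (A.1), and use regularity and the Lipschitz bound on $\ln w_v$. The input changes the result by a factor $e^{O(b)}$. This proves (b).

For $s\ge T$, (6) and monotonicity give $z-\mathbb EX^{++}(s)\ge1+vb^\gamma/2$. Since $b^2\sum_j\ell_j^2\le vb^{4\gamma}$, Hoeffding's inequality yields
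$$\mathbb P(X^{++}(s)>z)\le\exp\Big(-\frac{(1+vb^\gamma/2)^2}{2vb^{4\gamma}}\Big).$$
Expanding the square and using spin reversal proves (c). ∎

*Proof of Lemma 2.* Let $W(\mu)=\mathbb Ef(-b\sum_jy_j)$, for means in the box $\prod_j[\mu_j^+(-),\mu_j^+(+)]$. Put $r=W(\mu^0)$. By (A.3), (6) and regularity, throughout this box
$$b\sum_j\mu_j=\varepsilon v+o(v),\qquad b^2\sum_j\mu_j^2=o(v).$$
Hence (A.1) and (A.2) give $r=e^{-\varepsilon^2v/2+o(v)}=T^{-2+o(1)}$. They also give, uniformly for $|y|\le\varepsilon v/2$,
$$\psi_j(y):=\ln\mathbb Ef\Big(y-b\sum_{l\ne j}y_l\Big)=-\frac{(\varepsilon v-y)^2}{2v}+o(v).$$

The function $f$ is log-concave, and convolution with a Bernoulli law preserves log-concavity of sequences. Thus $\psi_j$ is concave on the lattice $b+2b\mathbb Z$. Its slope between $-b$ and $b$ lies between its slopes over the two adjacent intervals of length approximately $\eta v$. For fixed small $\eta$, these slopes are $\varepsilon\pm\eta/2+o(1)$. Consequently
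$$\psi_j(b)-\psi_j(-b)=2b(\varepsilon+o(1)).$$
Since $W=\frac{1+\mu_j}2e^{\psi_j(-b)}+\frac{1-\mu_j}2e^{\psi_j(b)}$, we obtain
$$\partial\ln W/\partial\mu_j=-b(\varepsilon+o(1))$$
throughout the box.

Given $\mathcal F_{s-T}$, the spins $\hat\sigma_j(s+1)$ are independent with means $\mu_j^a(\zeta_j(s-T))$. Integrating the derivative from $\mu^0$ and using (6) proves (9) for $a=1$. Spin reversal gives the case $a=-1$.

On a tree, $\sigma_j(s+1)$ depends on its input only at the times $s,s-2,\dots$. Since $T$ is even, the held and actual updates coincide outside $N(s)$.

On $\Gamma(s')$, a flip at $s'+2$ has $\mathcal F_{s'}$-conditional probability at most $T^{-2+o(1)}$, by (7) and (A.2). Together with (8), this gives $\mathbb P(N(s))\le T^{-1+o(1)}$. On $\Gamma(s)$ the same conditional bound holds for a held flip at $s+2$, because the held branches also lie between $\zeta_j^{--}$ and $\zeta_j^{++}$. Since $N(s)\in\mathcal F_s$, the probability in (10) is at most $T^{-3+o(1)}+\mathbb P(\Gamma(s)^c)\le rL^{-2}$. ∎

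## Appendix B. Derivation of the memory bound

For a non-negative sequence $\chi$, write $|\chi|$ for its sum and $\chi[t,\infty)$ for its tail sum. Convolution is denoted by $*$, and all sequences vanish at negative times.

We prove by induction on finite trees that each site has a kernel $\chi_i$ on the positive integers such that, for every pair,
$$
\rho_i\le d_i+\chi_i*\rho_{\rm in},\qquad\chi_i[t,\infty)\le\Lambda bd_i(t),\qquad\chi_i[2,\infty)\le\Lambda b\ell_i.\tag{B.1}
$$
Splitting the convolution at lag $n$ gives (12). This extends to infinite trees, because $\sigma_i(t)$ depends on at most $t$ generations.

If $i$ is not good, take $\chi_i=0$. Now let $i$ be good, assume (B.1) for its children, and write $\rho=\rho_i$ and $\omega=\omega_i$. If $i$ is a hub, it is 2-quiet by (15). The constants $C$ below do not depend on $\Lambda$, provided $b$ is small enough in terms of $\Lambda$.

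### B.1. A renewal inequality

We show that
$$
\rho(s+2)\le(1-\alpha)\rho(s)+C\alpha\Big[L^{-2}+b\rho_{\rm in}+b\sum_jd_j+b\,S*\rho\Big](s+1),\tag{B.2}
$$
for a number $\alpha\in(0,1]$ and a kernel $S$ satisfying
$$
(1+bk)/\alpha\le T^3,\qquad S\le\sum_j\chi_j,\qquad b|S|=o(1).\tag{B.3}
$$
The range is $s\ge3T$ for hubs and $s\ge-1$ for other sites. The kernel $S$ measures disagreement that $i$ passes to its children and later receives back.

*Sites with $k<1/b$.* Use (5), with $\alpha=1$ and $S=\sum_j\chi_j$. Then $b|S|\le\Lambda b^2k=\Lambda b\ell_i$.

For hubs we need a sharper estimate. Suppose that the ordered pairs of signs $(y_j,y_j')$ are independent over $j$. Let $Y\ge Y'$ be the fields they produce at $i$, with fixed inputs $\xi\ge\xi'$. Then
$$
\mathbb E[f(Y)-f(Y')]\le Cb\min\{\mathbb Ef(Y),\mathbb Ef(-Y')\}\Big[1_{\xi\ne\xi'}+\sum_j\mathbb P(y_j\ne y_j')\Big].\tag{B.4}
$$
Indeed, $f(Y)-f(Y')\le2(Y-Y')\min\{f(Y),f(-Y')\}$. Each disagreement contributes at most $2b$ to $Y-Y'$. Conditioning on one pair $(y_j,y'_j)$ changes either expectation in the minimum by at most a factor $e^{4b}$.

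*Moderate hubs.* Put $r=w_v(-\varepsilon v)$. On $\Gamma(s)$, both members have conditional flip probabilities in $[r/C,Cr]$, by (7). Also $\mathbb P(\Gamma(s)^c)\le rL^{-2}$. If the members disagree at $i$ at time $s$, a flip of the upper one restores agreement. If they agree, we apply (B.4) conditionally on $\mathcal F_s$.

On the event of agreement, the spins at $j$ at time $s+1$ coincide with those of a modified pair, whose inputs at time $s$ both equal $\sigma_i(s)$. Applying (B.1) to that pair gives
$$\mathbb P\big(\sigma_i(s)=\sigma_i'(s),\ \sigma_j(s+1)\ne\sigma_j'(s+1)\big)\le d_j(s+1)+\sum_{n\ge2}\chi_j(n)\rho(s+1-n).$$
This proves (B.2) with $\alpha=r/C$ and $S(n)=1_{n\ge2}\sum_j\chi_j(n)$. By regularity, $b|S|\le\Lambda b^2\sum_j\ell_j\le\Lambda b^{3\gamma}$.

*Large hubs.* Creating or removing a disagreement requires a flip in one member. By (10), we may therefore calculate $\rho(s+2)-\rho(s)$ from the held updates, with error $CrL^{-2}$. Given $\mathcal F_{s-T}$, held flips have probabilities in $[r/C,Cr]$, by (9) and (6).

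A disagreement is thus removed with probability at least $(r/C)\rho(s-T)\ge(r/C)(\rho(s)-L^{-2})$. For its creation, apply (B.4) conditionally on $\mathcal F_{s-T}$. The held inputs disagree with probability at most $\rho_{\rm in}(s+1)+L^{-2}$. For child $j$, apply (B.1) to the pair whose inputs both equal $\sigma_i(s-T)$ throughout $[s-T,s]$.

This proves (B.2) with $\alpha=r/C$ and $S(n)=1_{n>T}\sum_j\chi_j(n)$. By goodness, $b|S|\le\Lambda b^2\sum_jd_j(T)\le\Lambda b$.

For both kinds of hub, $k=T^{o(1)}$ and $1/r\le T^{2+o(1)}$, by (A.2) and Lemma 2. This gives the first inequality in (B.3).

### B.2. Solution of the inequality

Let $G(n)=\alpha(1-\alpha)^{(n-1)/2}$ for odd $n\ge1$, and $G(n)=0$ otherwise. Then $|G|=1$ and $G[t,\infty)\le2/(\alpha t)\le2\omega(t)$. Splitting a convolution at $t/2$ and using (B.3), we find
$$b\sum_j(G*d_j)(t)\le bk\,G[t/2,\infty)+b\sum_jd_j(t/2)\le C\omega(t).$$
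We now iterate (B.2). The initial term is at most $C(T+1/\alpha)/t\le C\omega(t)$. Since also $\rho\le1$,
$$
\rho\le\min(1,C\omega)+Cb\,G*\rho_{\rm in}+H*\rho,\qquad H=Cb\,G*S,\tag{B.5}
$$
where the first term is $1$ at time $0$. By (B.3) and the induction hypothesis, $|H|\le\frac12$ and
$$H[t,\infty)\le|H|\,G[t/2,\infty)+C\Lambda b^2\sum_jd_j(t/2)\le C\omega(t).$$

Let $V=\sum_{n\ge0}H^{*n}$, so that $|V|\le2$. Since $\omega(t/n)\le n\omega(t)$,
$$V[t,\infty)\le\sum_{n\ge1}n2^{1-n}H[t/n,\infty)\le C\omega(t)\qquad(t>0).$$
Iterate (B.5), and again split each convolution at $t/2$. This gives
$$\rho\le\min(1,C\omega)+\chi_i*\rho_{\rm in},\qquad\chi_i=Cb\,V*G,\qquad\chi_i[t,\infty)\le Cb\min(1,\omega(t)).$$

Choosing $\Lambda\ge1$ larger than these constants proves the first two inequalities of (B.1). The third follows for hubs, where $\ell_i=1$. For other sites $G$ is concentrated at $1$, and so
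$$\chi_i[2,\infty)\le Cb|H|\le C\Lambda b^2\ell_i\le\Lambda b\ell_i.$$
This completes the proof of Proposition 1. ∎

## Appendix C. Disorder average of the memory bound

Let $\bar d_n(t)$ be the average of $d_j(t)$ for the branch of a child, truncated at depth $n$. We show by induction that
$$
\bar d_n(T_k)\le C_1k^{2-\tau}\qquad(1/b\le k\le\delta_0L),\tag{C.1}
$$
with $C_1$ independent of $\delta_0$. We require $C_1\delta_0^{3-\tau}\le1/4$.

Assume (C.1) for the children of a hub of degree $k\le\delta_0L$. The sum $\sum_jd_j(T_k)$ has independent terms in $[0,1]$, and its average is at most $1/(4b)$. By Chernoff's bound it exceeds $1/b$ with probability at most $e^{-1/(2b)}$. Together with Lemma 1(a), this shows that a site of any given degree $k'\le\delta_0L$ is good except with probability $L^{-2}$. By (11), conditionally on $k_i=k'$,
$$
\overline{d_i(t)}\le L^{-2}+\Lambda\big[T_{k'}^3/t+L^{-2}+bk'\bar d_n(t)\big].\tag{C.2}
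$$

Put $C_0=4^{3/\gamma}$. If $k\ge1/b$ and $k'\le k/C_0$, then $T_{k'}^3/T_k\le64T_k^{-1/4}\le L^{-2}$. Use (C.2) for these $k'$, and $d_i\le1$ for all others. By (4),
$$\bar d_{n+1}(T_k)\le Ck^{2-\tau}+C\Lambda\delta_0^{3-\tau}\,\bar d_n(T_k).$$
Here $C$ may depend on $\Lambda$, but not on $\delta_0$. The first term alone also bounds $\bar d_0(T_k)$. Choose $C_1=2C$, and then $\delta_0$ so small that $C\Lambda\delta_0^{3-\tau}\le1/2$ and $C_1\delta_0^{3-\tau}\le1/4$. This proves (C.1).

Monotone convergence in $n$ and monotonicity in $t$ give (13). Finally, let $n\to\infty$ and then $t\to\infty$ in (C.2). Since $bL^{2-\tau}=1/L$, this gives (14) for degrees up to $\delta_0L$. For larger degrees, (14) follows from $d_i\le1$. ∎

## References

[1] J. P. L. Hatchett, B. Wemmenhove, I. Pérez Castillo, T. Nikoletopoulos, N. S. Skantzos and A. C. C. Coolen, *J. Phys. A* **37**, 6201 (2004).

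[2] K. Mimura and A. C. C. Coolen, *Parallel dynamics of disordered Ising spin systems on finitely connected directed random graphs with arbitrary degree distributions*, arXiv:0907.1699 (2009).

[3] I. Neri and D. Bollé, *J. Stat. Mech.* P08009 (2009); arXiv:0905.3260.

[4] Y. Kanoria and A. Montanari, *Ann. Appl. Probab.* **21**, 1694 (2011); arXiv:0907.0449.

[5] F. L. Metz and I. Pérez Castillo, arXiv:2606.08689 (2026).

[6] B. Derrida, E. Gardner and A. Zippelius, *Europhys. Lett.* **4**, 167 (1987).

[7] E. Aurell and H. Mahmoudi, arXiv:1012.3388 (2010).

[8] G. Del Ferraro and E. Aurell, arXiv:1409.4684 (2014).

[9] G. Torrisi, R. Kühn and A. Annibale, arXiv:2202.06705 (2022).

[10] L. S. Ferreira and F. L. Metz, arXiv:2212.09424 (2022).

[11] S. N. Dorogovtsev, A. V. Goltsev and J. F. F. Mendes, *Phys. Rev. E* **66**, 016104 (2002).

[12] M. Leone, A. Vázquez, A. Vespignani and R. Zecchina, *Eur. Phys. J. B* **28**, 191 (2002).

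[13] S. Dommers, C. Giardinà and R. van der Hofstad, *Commun. Math. Phys.* **328**, 355 (2014); arXiv:1211.3005.

[14] G. Bianconi, *Phys. Lett. A* **303**, 166 (2002).

[15] H. Zhou and R. Lipowsky, *Proc. Natl. Acad. Sci. USA* **102**, 10052 (2005); see also arXiv:cond-mat/0701432.

[16] C. Castellano and R. Pastor-Satorras, *Phys. Rev. Lett.* **105**, 218701 (2010).

[17] T. Mountford, D. Valesin and Q. Yao, *Electron. J. Probab.* **18**, no. 103 (2013).

[18] S. Chatterjee and R. Durrett, *Ann. Probab.* **37**, 2332 (2009).

[19] T. M. Liggett, *Interacting Particle Systems*, Springer (1985).

[20] A. Crisanti and H. Sompolinsky, *Phys. Rev. A* **36**, 4922 (1987).

[21] L. F. Cugliandolo, J. Kurchan and L. Peliti, *Phys. Rev. E* **55**, 3898 (1997).
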